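\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,fullpage,tikz,algorithm}
\usepackage[noend]{algorithmic}
\usetikzlibrary{arrows}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\Pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\Ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\TP}{\mathsf{TP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sinit}{s_{\mathsf{init}}}
\newcommand{\NPcoNP}{\ensuremath{\mathrm{NP}\cap\mathrm{coNP}}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\title{A Short Proof for Finite-Memory\\ Beyond Worst-Case Mean-Payoff Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the beyond worst-case problem, a player in a finite turn-based game seeks a finite-memory strategy whose mean-payoff exceeds one threshold on every play, and exceeds a second threshold in expectation against a given finite-memory stochastic opponent. Bruy\`ere, Filiot, Randour and Raskin showed that this problem is in \NPcoNP{} and at least as hard as mean-payoff games. We give a short proof of their theorem in its full generality. The supremum of the achievable expectations is the least solution of a system of linear inequalities, which is obtained by solving polynomially many mean-payoff games. The only substantial construction is a strategy that plays in blocks of fixed length, and the law of large numbers is enough to analyze it. We need no concentration inequality, no unichain strategy, and no analysis of a phase that leads to an end-component. Two examples show that one step of the original algorithm, and the pseudo-polynomial memory bound stated with it, need correction.
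\end{abstract}

\section{Introduction}

\head{Guarantees and expectations.}
A controller can be judged against the worst environment, as in a game, or against a typical one, as in a Markov decision process (MDP). Bruy\`ere, Filiot, Randour and Raskin~\cite{BFRR} asked for a finite-memory controller that passes both tests, and called this the \emph{beyond worst-case} (BWC) problem. Their main theorem says that, for the mean-payoff, the problem is in \NPcoNP{} and at least as hard as mean-payoff games.

\head{Where is the difficulty?}
Each test alone is passed by a memoryless strategy, if it can be passed at all. The work lies in combining the two strategies with bounded memory and almost no loss in expectation. The proof in~\cite{BFRR} does so inside \emph{winning end-components}. It uses periods of random length, which it controls through a unichain strategy and a Hoeffding-type inequality for Markov chains~\cite{GO02,Tra09}. A further strategy then has to steer the play into the right components. We simplify both parts (Table~\ref{tab}).

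\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{6cm}|p{4.6cm}|}
\hline
 & proof in~\cite{BFRR} & \textbf{this proof}\\
\hline\hline
finding the recurrent part & recursive decomposition into maximal winning end-components & one deletion loop\\
\hline
playing inside it & periods of random length, unichain strategy, exponential tail bound & blocks of fixed length, law of large numbers\\
\hline
reaching it & global strategy from a modified MDP, limit in two parameters & a one-step inequality for the value\\
\hline
\end{tabular}
\vspace{2mm}
\caption{The three parts of the argument.}
\label{tab}
\end{table}

\head{Example.}
The following is adapted from~\cite{BFRR}. In each round a player either takes a sure gain of $1$ or makes a fair bet that pays $9$ or $-1$. He must earn a positive average on every play, so he cannot always bet. Let him cut time into blocks of $K$ rounds. In each block he keeps betting as long as, after one more loss, sure gains could still make the total of the block positive. Every block then ends with a profit. His winnings tend to infinity almost surely while he bets, so for large $K$ he is unlikely to stop betting at all. His expected average therefore tends to the optimum $4$. Our proof applies this rule to general games.

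\head{Contributions.}
We reprove the mean-payoff theorem of~\cite{BFRR} in its original setting (Thm.~\ref{thm:main}). The controller has finite memory and may randomize, and the stochastic model has finite memory and may give some edges probability zero. Two ideas shorten the proof. First, the stopping rule of the example makes \emph{every} block profitable, so all blocks can have the same length and no convergence rate is needed (Lemma~\ref{lem:block}). Second, we do not build a strategy that reaches the recurrent part. We check that the BWC value satisfies a system of linear inequalities, every solution of which bounds it from above (Thm.~\ref{thm:value}). We use no result of~\cite{BFRR}, only textbook facts on games, MDPs, Markov chains and linear programs.

Remarks~\ref{rem:zero} and~\ref{rem:mem} give counterexamples to the last step of Algorithm~1 and to the upper bound in Theorem~4 of~\cite{BFRR} (numbers refer to the arXiv version). The main theorem is not affected. We claim no bound on memory, and we do not treat infinite-memory strategies or the shortest path objective.

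\head{Related work.}
Several ingredients come from~\cite{BFRR}: the preprocessing, the role of winning end-components, the alternation of two memoryless strategies, the fallback after an edge of probability zero, and the hardness reduction. Our \emph{core} is the union of their winning end-components in another form. The closest later proof that we know is by Clemente and Raskin~\cite{CR15}, who also cover several dimensions and infinite memory. They end with a linear program, as we do, but justify it with unichain strategies, tail estimates and a two-phase strategy.

Switching to a safe strategy when a running sum gets low is a familiar device~\cite{BFRR,CR15,BKN16,DM24}. So is allowing just the choices after which a guarantee can still be met; see~\cite[Sect.~5]{BFRR} and~\cite{CNPRZ17}. Almagor, Kupferman and Velner~\cite{AKV16} use the optimal value of a good component as its reward, under a parity constraint. The description of a value as a least superharmonic majorant is classical in optimal stopping~\cite{Dyn63}. Gaba and Guha~\cite{GG26} review recent work on the BWC framework.

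Polynomial-time algorithms for mean-payoff games were announced in 2026 by OpenAI and others; see Comin~\cite{Com26}. Granting these results, Thm.~\ref{thm:main} puts the BWC problem in P, a consequence foreseen in~\cite{BFRR}. Nothing below depends on them.

\head{Structure of the paper.}
Sect.~\ref{sec:prelim} collects definitions and standard facts, and Sect.~\ref{sec:problem} states the problem. Sect.~\ref{sec:mp} contains the algorithm and its proof.

\section{Preliminaries}
\label{sec:prelim}

\head{Games.}
A \emph{game} $G$ consists of a finite directed graph $(S,E)$ in which every state has a successor, a partition of $S$ into the states $S_1$ of player \Pone{} and the states $S_2$ of player \Ptwo, and weights $w\colon E\to\mathbb{Z}$. A \emph{play} is an infinite path $s_0s_1\dots$. We write $\TP_k$ for the sum of its first $k$ weights and $\MP=\liminf_k \TP_k/k$ for its \emph{mean-payoff}. Adding or removing a finite prefix does not change $\MP$.

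\head{Strategies.}
A \emph{strategy} maps each finite path that ends in a state of its player to a probability distribution on the successors of that state. It is \emph{pure} if all these distributions are Dirac. It has \emph{finite memory} if it is given by a Moore machine: there are finitely many memory elements, the distribution depends only on the current element $m$ and state $s$, and on leaving $s$ the memory is updated deterministically to $\alpha(m,s)$. It is \emph{memoryless} if one element suffices. A play is \emph{consistent} with a strategy if each choice of that player along it has positive probability. A strategy of \Pone{} is \emph{winning from $s$} if every consistent play from $s$ has $\MP>0$. A state is \emph{winning} if some strategy is winning from it.

\begin{fact}[memoryless determinacy~\cite{EM79,GKK88}]
\label{fact:game}
Every game has a partition $S=S^+\uplus S^-$ and pure memoryless strategies $\tau_1$ of \Pone{} and $\tau_2$ of \Ptwo{} with the following properties. Once $\tau_1$ is fixed, no edge leaves $S^+$ and all cycles in $S^+$ have positive weight. Once $\tau_2$ is fixed, no edge leaves $S^-$ and all cycles in $S^-$ have weight at most $0$.
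\end{fact}

Suppose that the game has at most $n$ states and that $|w|\le W$. A path of $\ell$ edges splits into a path of fewer than $n$ edges and at least $\ell/n-1$ simple cycles. Weights are integers, so every path of $\ell$ edges that starts in $S^+$ and follows $\tau_1$ has
\begin{equation}
\label{eq:safe}
\text{weight}\;\ge\;\ell/n-c,\qquad\text{where } c=nW+1 .
\end{equation}
Likewise, $\tau_2$ ensures $\MP\le0$ from $S^-$. Thus $S^+$ is the set of winning states. To \emph{solve} a game is to compute $S^+$.

\head{Markov decision processes.}
A game together with a memoryless strategy $\Delta$ of \Ptwo{} is an \emph{MDP}. We write $\Ex_s^\lambda$ for the expectation when the play starts in $s$, \Pone{} follows $\lambda$ and \Ptwo{} follows $\Delta$. A \emph{move} is a pair $(s,p)$, where either $s\in S_1$ and $p$ is the Dirac distribution on a successor of $s$, or $s\in S_2$ and $p=\Delta(s)$. The \emph{edges of the move} are the pairs $(s,t)$ with $p(t)>0$. For a set $A$ of moves, $G_A$ is the graph formed by their edges and the endpoints of these edges, with owners and weights as in $G$.

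\begin{fact}[\cite{Put94,FV97}]
\label{fact:mdp}
In every MDP, a single pure memoryless strategy maximizes $\Ex_s^\lambda(\MP)$ over the finite-memory strategies $\lambda$ for all states $s$ at once. If the probabilities are rational, the maxima are rational and can be computed in polynomial time.
\end{fact}

\head{Markov chains.}
In an MDP, a finite-memory strategy of \Pone{} induces a finite Markov chain on pairs (state, memory element). We abbreviate bottom strongly connected component to BSCC.

\begin{fact}[law of large numbers~\cite{Nor97}]
\label{fact:mc}
A finite Markov chain with weighted transitions almost surely enters a BSCC, and $\TP_k/k$ converges almost surely to a number that depends only on this BSCC. In particular, $\Ex(\MP)=\lim_k\Ex(\TP_k)/k$.
\end{fact}

\section{The Beyond Worst-Case Problem}
\label{sec:problem}

\begin{definition}[\cite{BFRR}]
\label{def:bwc}
An instance of the \emph{BWC problem} consists of a game, an initial state $\sinit$, a Moore machine with rational probabilities for a strategy of \Ptwo{} (the \emph{model}), and thresholds $\mu,\nu\in\mathbb{Q}$. Numbers are written in binary. The question is whether \Pone{} has a finite-memory strategy $\lambda$ such that
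\begin{enumerate}
\item[(i)] every play from $\sinit$ that is consistent with $\lambda$ has $\MP>\mu$, and
\item[(ii)] the expectation of $\MP$ from $\sinit$, under $\lambda$ and the model, is greater than $\nu$.
\end{enumerate}
\end{definition}

Condition (i) places no restriction on \Ptwo, who may take edges that the model never uses.

\section{Solving the Mean-Payoff Problem}
\label{sec:mp}

\subsection{The approach in outline}

After a routine preprocessing (Sect.~\ref{sec:pre}), we work under the following assumption.
\begin{center}
$(\ast)$\quad $\mu=0$, the model is a memoryless strategy $\Delta$, and every state of $G$ is winning.
\end{center}
The quantity to compute is
\[
V(s)=\sup\big\{\Ex_s^\lambda(\MP)\;\big|\;\lambda\text{ is pure, has finite memory and is winning from }s\big\}.
\]
We first isolate the moves that such a strategy can keep using forever.

\begin{definition}
A set $A$ of moves is \emph{stable} if
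\begin{enumerate}
\item[(a)] every edge of $G_A$ lies on a cycle of $G_A$, and
\item[(b)] every state of $G_A$ is winning in the game $G_A$.
\end{enumerate}
\end{definition}

Under (a), every state of $G_A$ has a successor, and the edges out of each state of \Ptwo{} in $G_A$ are exactly those of positive probability. So $G_A$ is a game, and with $\Delta$ it is an MDP. There is a largest stable set $C$ (Lemma~\ref{lem:core}), which we call the \emph{core}. For a state $s$ of $G_C$, let $g(s)$ be the maximal expected mean-payoff from $s$ in the MDP $G_C$, with no worst-case requirement. Consider the following inequalities in $v\in\mathbb{R}^S$:
\begin{align}
v(s)&\ge g(s) &&\text{for every state $s$ of $G_C$,}\label{eq:obstacle}\\
v(s)&\ge \textstyle\sum_t p(t)\,v(t) &&\text{for every move $(s,p)$ of $G$.}\label{eq:super}
\end{align}

\begin{algorithm}[htb]
\caption{Deciding the BWC problem}
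\label{alg}
\begin{algorithmic}[1]
\STATE Establish $(\ast)$ as in Sect.~\ref{sec:pre}; answer \textsc{No} if $\sinit$ is not winning
\STATE $A:=$ the set of all moves
\WHILE{$A$ is not stable}
 \IF{some move of $A$ has an edge that lies on no cycle of $G_A$}
  \STATE delete such a move from $A$
 \ELSE
  \STATE delete from $A$ a move that starts in a non-winning state of $G_A$
 \ENDIF
\ENDWHILE
\STATE $C:=A$; compute $g$
\STATE Answer \textsc{Yes} if the minimum of $v(\sinit)$ subject to \eqref{eq:obstacle}--\eqref{eq:super} exceeds $\nu$, and \textsc{No} otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
The BWC problem of Def.~\ref{def:bwc} is in \NPcoNP, and deciding the winner of a mean-payoff game reduces to it in polynomial time. Algorithm~\ref{alg} decides the problem in polynomial time, apart from solving polynomially many mean-payoff games. Every positive instance has a pure solution.
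\end{theorem}

The algorithm is correct because of the following description of $V$.

\begin{theorem}
\label{thm:value}
Under $(\ast)$, $V$ is the pointwise least solution of \eqref{eq:obstacle}--\eqref{eq:super}. Moreover, $\Ex_s^\lambda(\MP)\le V(s)$ for every finite-memory strategy $\lambda$ that is winning from $s$, pure or not.
\end{theorem}

Lemma~\ref{lem:upper} shows that every solution is an upper bound. Lemmas~\ref{lem:block} and~\ref{lem:step} show that $V$ is a solution.

\subsection{Running example}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[->,>=latex,auto,
 p1/.style={draw,circle},p2/.style={draw,rectangle,minimum size=7mm}]
\node[p1] (1) at (0,0) {$q_1$};
\node[p1] (2) at (2.6,0) {$q_2$};
\node[p2] (3) at (5.2,0) {$q_3$};
\node[p1] (4) at (7.4,0) {$q_4$};
\node[p1] (5) at (9.4,0) {$q_5$};
\path (1) edge[bend left=12] node {$15$} (2)
      (2) edge[bend left=12] node {$-11$} (1)
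      (2) edge (3)
      (3) edge[bend right=42] (1)
      (3) edge[bend left=20] (4)
      (4) edge[bend left=20] (3)
      (4) edge (5)
      (5) edge[loop right] node {$1$} (5);
\end{tikzpicture}
\caption{Only $q_3$ belongs to \Ptwo; the model goes from there to $q_1$ or $q_4$ with probability $1/2$ each. Unlabeled edges have weight $0$.}
\label{fig}
\end{figure}

The game of Fig.~\ref{fig} satisfies $(\ast)$. The loop first deletes the move from $q_4$ to $q_5$, which lies on no cycle. Now \Ptwo{} can trap the play in the cycle $q_3q_4q_3$ of weight $0$, and all moves that involve $q_3$ or $q_4$ are deleted in turn. The core consists of the cycle $q_1q_2q_1$, where $g=2$, and the loop on $q_5$, where $g=1$. The least solution of \eqref{eq:obstacle}--\eqref{eq:super} is $2$ on $q_1,\dots,q_4$ and $1$ on $q_5$.

\begin{remark}
\label{rem:zero}
Algorithm~1 of~\cite{BFRR} ends differently. It sets to $0$ all weights outside the maximal winning end-components, and maximizes the expected mean-payoff in the resulting MDP. This can overestimate $V$. Here those components are $\{q_1,q_2\}$ and $\{q_5\}$, so no weight changes. The strategy that always goes from $q_2$ and $q_4$ to $q_3$ returns to $q_1$ after $5$ steps on average and collects $15$ each time, so its expectation is $3$. That algorithm therefore accepts $(\mu,\nu)=(0,5/2)$ from $q_1$, although $V(q_1)=2$. Computing $g$ in $G_C$ alone rules out such detours.
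\end{remark}

\subsection{Preprocessing}
\label{sec:pre}

If $\mu=a/b$ with integers $a$ and $b>0$, apply the map $x\mapsto bx-a$ to the weights and the thresholds. This makes $\mu=0$.

Next, replace each state $s$ by the pairs $(s,m)$, where $m$ is a memory element of the model. Replace each edge $(s,t)$ by the edges from $(s,m)$ to $(t,\alpha(m,s))$, with the same weight, and pair $\sinit$ with the initial element. The model becomes memoryless, and the plays from the two initial states correspond one to one. Strategies of \Pone{} transfer in both directions, since he can run the model's machine alongside his own. The transfer preserves finite memory, purity, consistent plays and their probabilities.

Finally, solve the game. A winning strategy never allows a visit to $S^-$, as \Ptwo{} could continue from there with $\tau_2$. So the answer is negative if $\sinit\in S^-$. Otherwise delete $S^-$. This removes no edge of \Ptwo{} that starts in $S^+$, and $\tau_1$ stays in $S^+$. We obtain an equivalent instance of polynomial size that satisfies $(\ast)$.

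From now on $G$ is this game, $n=|S|$, $W=\max|w|$, and $\rho$ is a pure memoryless strategy that is winning from every state of $G$. Note that $0<V\le W$.

\subsection{The core bounds every winning strategy}

\begin{lemma}
\label{lem:core}
The loop of Algorithm~\ref{alg} ends, after at most $|E|$ deletions, with a stable set that contains every stable set.
\end{lemma}

\begin{proof}
There are at most $|E|$ moves, and the loop deletes one whenever $A$ is not stable. Let $B\subseteq A$ be stable. Every edge of $G_B$ lies on a cycle of $G_B$, hence of $G_A$. When $A$ satisfies (a), every state of $G_B$ is also winning in $G_A$, because the states of \Ptwo{} in $G_B$ have the same outgoing edges in both games. So neither rule deletes a move of $B$.\qed
\end{proof}

\begin{lemma}
\label{lem:upper}
If $v$ satisfies \eqref{eq:obstacle}--\eqref{eq:super} and $\lambda$ is a finite-memory strategy that is winning from $s$, then $\Ex_s^\lambda(\MP)\le v(s)$.
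\end{lemma}

\begin{proof}
Let $R$ be a reachable BSCC of the chain induced by $\lambda$ from $s$, and let $B$ be the set of moves used with positive probability in $R$. The edges of $G_B$ are the projections of the transitions of $R$. These transitions lie on cycles of $R$, so $B$ satisfies (a). For $(t,m)\in R$, let $\lambda_m$ be $\lambda$ started with memory $m$. From $t$, it keeps the pair (state, memory element) in $R$ as long as \Ptwo{} uses edges of $G_B$, so it is a strategy in $G_B$. Each resulting play is a suffix of a play from $s$ consistent with $\lambda$, and thus has $\MP>0$. So $B$ satisfies (b). By Lemma~\ref{lem:core}, $B\subseteq C$, and therefore
\[
\Ex_t^{\lambda_m}(\MP)\le g(t)\le v(t)\qquad\text{for all }(t,m)\in R .
\]
Let $T$ be the time at which the chain enters a BSCC, which is almost surely finite. The display and the Markov property give $\Ex_s^\lambda(\MP)\le\Ex_s^\lambda(v(s_T))$. By \eqref{eq:super}, the sequence $v(s_0),v(s_1),\dots$ is a bounded supermartingale, so optional stopping gives $\Ex_s^\lambda(v(s_T))\le v(s)$.\qed
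\end{proof}

\subsection{Inside the core: the block strategy}

\begin{lemma}
\label{lem:block}
$V$ satisfies \eqref{eq:obstacle}.
\end{lemma}

\begin{proof}
Let $\sigma$ be the optimal strategy that Fact~\ref{fact:mdp} gives in the MDP $G_C$. Let $\tau$ be the strategy of \Pone{} that Fact~\ref{fact:game} gives in the game $G_C$. By (b), $\tau$ satisfies \eqref{eq:safe} from every state of $G_C$. Fix a state $s$ of $G_C$ and put $\gamma=g(s)$. Then $\gamma\ge1/n$, since $\tau$ achieves this much.

Let $U$ be the strongly connected component of $s$ in $G_C$. By (a), no edge of $G_C$ leaves $U$. By choosing edges of $G_C$ uniformly at random, \Pone{} can go almost surely from any state of $U$ to any other, and he can then switch to $\sigma$. Hence $g=\gamma$ throughout $U$, and in particular on every BSCC of $\sigma$ in $U$. By Fact~\ref{fact:mc},
\begin{equation}
\label{eq:lln}
\TP_k/k\to\gamma>0\quad\text{almost surely under $\sigma$, from every state of $U$.}
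\end{equation}

\emph{The rule.} Put $D=c+W+1$ and let $K>nD$ be an integer. A \emph{block} consists of $K$ steps in $G_C$ from a state of $U$. Counting from the start of the block, let
\[
Y_k=\TP_k+(K-k)/n\qquad(0\le k\le K).
\]
Player \Pone{} follows $\sigma$ until the first time that $Y_k\le D$, and follows $\tau$ for the rest of the block.

\emph{Every block has positive weight.} If $Y_k>D$ for all $k\le K$, then $\TP_K=Y_K>0$. Otherwise let $k$ be the first index with $Y_k\le D$. Since $Y_0>D$ and one step lowers $Y$ by at most $W+1$, we have $Y_k>c$. By \eqref{eq:safe}, $\TP_K\ge Y_k-c>0$.

\emph{Long blocks are almost optimal.} Let $N_K$ be the event that $Y_k>D$ for all $k\le K$. Suppose that a play has $\TP_k\to\infty$, and choose $k_0$ with $\TP_k>D$ for all $k\ge k_0$. Then $Y_k>D$ for $k_0\le k\le K$, while each of the finitely many $Y_k$ with $k<k_0$ tends to infinity with $K$. So this play lies in $N_K$ for all large $K$, and by \eqref{eq:lln} this applies to almost every play of $\sigma$. On $N_K$ the rule agrees with $\sigma$, and outside $N_K$ the block has positive weight. Hence, from each $t\in U$,
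\[
\frac{\text{expected weight of a block}}{K}\;\ge\;\Ex_t^\sigma\Big(\mathbf{1}_{N_K}\,\frac{\TP_K}{K}\Big)\;\xrightarrow[K\to\infty]{}\;\gamma,
\]
by \eqref{eq:lln} and bounded convergence. Given $\varepsilon>0$, fix $K$ such that the expected weight of a block is at least $(\gamma-\varepsilon)K$ from every state of the finite set $U$.

\emph{Repeating the block.} From $s$, let \Pone{} play one block after another. If \Ptwo{} ever takes an edge of probability zero, \Pone{} switches to $\rho$ forever. This pure strategy has finite memory: it stores the position in the block, the running sum, the previous state, and which of $\sigma,\tau,\rho$ is in use. A consistent play either ends up following $\rho$, or consists of blocks of weight at least $1$ and has $\MP\ge1/K$. So the strategy is winning from $s$. Against $\Delta$, all blocks are completed and start in $U$, so $\Ex(\TP_{jK})\ge(\gamma-\varepsilon)jK$ for all $j$. By Fact~\ref{fact:mc}, $\Ex(\MP)\ge\gamma-\varepsilon$. Thus $V(s)\ge\gamma$.\qed
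\end{proof}

\subsection{From the core to the whole game}

\begin{lemma}
\label{lem:step}
$V$ satisfies \eqref{eq:super}.
\end{lemma}

\begin{proof}
Let $(s,p)$ be a move and $\varepsilon>0$. For every successor $t$ of $s$, including those with $p(t)=0$, choose a pure finite-memory strategy $\lambda_t$ that is winning from $t$ and has expectation at least $V(t)-\varepsilon$. From $s$, let \Pone{} make the move if $s\in S_1$, or wait for \Ptwo{} if $s\in S_2$, and then follow $\lambda_t$ from the state $t$ reached. This strategy is pure, has finite memory and is winning from $s$. Its expectation is at least $\sum_tp(t)V(t)-\varepsilon$.\qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:value}]
By Lemmas~\ref{lem:block} and~\ref{lem:step}, $V$ is a solution. By Lemma~\ref{lem:upper}, $V\le v$ for every solution $v$. The last claim is Lemma~\ref{lem:upper} with $v=V$.\qed
\end{proof}

\subsection{Complexity: upper and lower bound}

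\begin{proof}[of Thm.~\ref{thm:main}]
By Thm.~\ref{thm:value}, the minimum in Algorithm~\ref{alg} is $V(\sinit)$. If it exceeds $\nu$, some pure strategy solves the instance, by the definition of $V$. Otherwise no finite-memory strategy does. So the algorithm is correct.

It solves at most $|E|+2$ games: one in the preprocessing and at most one for each test of stability. Everything else takes polynomial time, by Fact~\ref{fact:mdp} and linear programming. For each of these games, a nondeterministic machine can guess $S^+,\tau_1,\tau_2$ and check the properties in Fact~\ref{fact:game} in polynomial time, using minimum and maximum cycle means~\cite{Kar78}. Some guess always passes, and any guess that passes gives the true set of winning states. Both answers of the algorithm thus have polynomial certificates, and the problem is in \NPcoNP.

For the lower bound, take a game with $n$ states and ask whether \Pone{} can ensure $\MP\ge0$ from $\sinit$. Apply Fact~\ref{fact:game} and \eqref{eq:safe} with the players exchanged and the weights negated. Either a memoryless strategy of \Pone{} ensures $\MP\ge0$, or a strategy of \Ptwo{} ensures $\MP\le-1/n$. So the answer equals that of the BWC instance with $\mu=-1/n$, $\nu=-1/(2n)$ and any pure memoryless model.\qed
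\end{proof}

\subsection{Synthesis and memory}

The proof also yields strategies. Let $v_0$ equal $g$ on $G_C$ and $0$ elsewhere. Let $v_{j+1}(s)$ be the maximum of $v_j(s)$ and the sums $\sum_tp(t)v_j(t)$ over the moves $(s,p)$. This sequence is nondecreasing and bounded. Its limit satisfies \eqref{eq:obstacle}--\eqref{eq:super}, so it is at least $V$. On a positive instance we therefore find $j$ with $v_j(\sinit)>\nu$. Applying the construction of Lemma~\ref{lem:step} at most $j$ times gives a solution that makes at most $j$ steps and then starts either $\rho$ or a block strategy. A large enough $K$ is found by evaluating the induced finite chain for successive values.

\begin{remark}
\label{rem:mem}
The number of memory elements cannot be bounded by a polynomial in the sizes of the game and the model and the values of the weights and thresholds, contrary to~\cite[Thm.~4]{BFRR}. Let \Pone{} choose in the initial state $q$ between a sink with a loop of weight $1$ and a state $r_1$. For $i\le N$, the state $r_i$ belongs to \Ptwo, and the model goes from there to $q$ or $r_{i+1}$ with probability $1/2$ each. The state $r_{N+1}$ is a sink with a loop of weight $3$, and all other weights are $0$. The instance with $(\mu,\nu)=(0,2)$ is positive, since \Pone{} can try $r_1$ many times before giving up.

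Now take a winning strategy with $M$ memory elements. No consistent play visits $q$ more than $M$ times. Otherwise $q$ would occur twice with the same memory element, and the cycle of weight $0$ in between could be repeated forever. So $r_{N+1}$ is reached with probability at most $M2^{-N}$, and the expectation is at most $1+2M2^{-N}$. Exceeding $2$ requires $M>2^{N-1}$. A similar exponential need arises for energy objectives combined with mean-payoff~\cite{DM24}.
\end{remark}

\section{Conclusion}

With finite memory, a winning strategy almost surely ends up using only moves of the core. Inside the core, the worst-case requirement costs arbitrarily little in expectation, because it can be met block by block. What remains is to choose when to settle in the core, and a linear program does this. These three observations prove the theorem of Bruy\`ere, Filiot, Randour and Raskin, and they give the exact supremum of the achievable expectations.

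\end{document}
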